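\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{The Exact Price of Agreement in Multiplayer Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Motivated by dithered coordination in multiplayer Lipschitz bandits, we ask how likely $M$ players are to reach the same correct answer when they share a random seed but cannot communicate. Each player sees $E$ independent Gaussian rewards from each of $n$ joint arms. We consider three problems: (1)~agreeing on an $\eps$-optimal arm, (2)~agreeing on the table of mean rewards, in an arbitrary norm, and (3)~the packing problem underlying the second. For every norm and every $M\ge2$, the optimal failure probability is of order $\min\{1,h\sqrt{\ln M/E}\}$, where $h$ is the Cheeger constant of the set of allowed errors. For many players in high dimension we find the exact law. The optimal success probability is $\exp(-(2+o(1))h\sqrt{\ln M/E})$ until it falls to about $1/M$, and it then passes through two further phases. The exponent is a Legendre transform of the optimal coding rate of the infinite-bandwidth Gaussian channel. Agreement on an arm obeys the same law with $h=\eps^{-1}\ln n$. The converse holds for all rules and rests on a sharp density bound for separated sets.
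\end{abstract}

\section{Introduction}

In a cooperative multiplayer bandit, several agents choose the components of one joint action and learn from the resulting rewards. When each agent receives its own noisy reward and cannot see the others' actions, the agents hold different data about the same environment. A radio that settles on a different channel plan from its neighbors gains little from having chosen a good one. Decisions such as the choice of a grid or of an arm must be correct, and must also be \emph{identical} across the team.

Parada, Zhao, and Chang~\cite{source} isolate this requirement for Lipschitz bandits with an unknown Lipschitz constant. In their hardest information structure, Problem~C, every player samples each bin of a coarse grid $E$ times, estimates the constant, and rounds the estimate with a shared uniform dither. They bound the probability of disagreement by a multiple of $E^{-1/2}$ and charge it to the regret. Their analysis leaves the true price of agreement open. It does not say whether another randomized rule does better, or what it costs to agree on more than one number. The case that matters is the whole table of bin means: players who share the table share every decision computed from it.

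\textbf{Contributions.} We determine this price for Gaussian rewards and a uniform exploration schedule. For every norm and every number of players, it is governed up to absolute constants by one geometric quantity $h$ (Theorem~\ref{thm:all}). For many players in high dimension, the optimal success probability is
\begin{equation}\label{eq:law}
P^\star=e^{-(1+o(1))\Psi(s,\ell)},\qquad
\Psi(s,\ell)=
\begin{cases}
\sqrt2\,s\ell, & s\le \ell/\sqrt2,\\
s^2+\ell^2/2, & \ell/\sqrt2\le s\le \ell,\\
s\ell+s^2/2, & s\ge \ell,
\end{cases}
\end{equation}
where $s=h/\sqrt E$ and $\ell=\sqrt{2\ln M}$. This holds for arms (Theorem~\ref{thm:arm}) and for tables (Theorem~\ref{thm:exact}, the main result). For example, to agree with probability $1-\rho$ on a table whose $n$ entries are all $\eps$-accurate, the necessary and sufficient number of samples per bin is
\[
E=(4\pi^2+o(1))\,\frac{n\ln M}{\eps^2\ln^2(1-\rho)} .
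\]
The hardest step is the converse at constant success probability. For it we find the maximal density of a union of bounded sets kept at a prescribed distance from one another (Theorem~\ref{thm:pack}).

\subsection{Related Work}

The information structures come from~\cite{cjj}, their Lipschitz versions from~\cite{ck}, and the estimation of the Lipschitz constant from~\cite{bsy}. Agreement between two players is the \emph{replicability} of~\cite{ilps}, and a replicable selection rule based on the exponential mechanism~\cite{mt} appears in~\cite{bun}. Closest to our question is~\cite{hikly}, which relates replicable mean estimation to tilings of small surface area and obtains nearly matching sample bounds for $\ell_2$ and $\ell_\infty$ error. List replicability, a variant without a shared seed, is treated up to logarithmic factors in~\cite{cbpv}. Many players agreeing on a random bit are studied in~\cite{morss}. We know of no earlier tight bound for all norms and all $M$, and no earlier determination of the optimal success probability.

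Our rules are built from known parts: ball carving~\cite{ccggp}, and Poisson coupling of distributions~\cite{leg,as}. Dirichlet eigenfunctions and Cheeger sets were used to construct random partitions in~\cite{korw,ak,naor}. The factor $\sqrt2$ has a counterpart for surface area. Novaga and Song~\cite{ns} show that the best parallelohedra have asymptotically $\sqrt2$ times the area of a ball of equal volume, and Milman and Neeman~\cite{mn} identify the Gaussian partitions of least perimeter. Those results concern cells that touch. Ours are arbitrary sets at positive distance, which may fill a small part of space, and we use neither result. Our converse borrows the overlap counting of Blichfeldt~\cite{bli} and the splitting argument of Shannon, Gallager, and Berlekamp~\cite{sgb}. The idea of ruling out negatively correlated neighbors is suggested by Talagrand's positivity principle for spin glasses~\cite{tal}.

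\section{Preliminaries}

Write $|x|$ for the Euclidean norm, $\B$ for its unit ball, $|A|$ for volume, $\Per(A)$ for perimeter, and $A^t$ for the open $t$-neighborhood of $A$. Let $G$ be a standard Gaussian vector in $\R^n$, let $\gamma_t$ be the law of $\sqrt t\,G$, and let $\Phi$ be the standard normal distribution function. We use the Neyman--Pearson lemma, Gaussian concentration, and Gaussian isoperimetry~\cite{ledoux} in the following forms.
\begin{itemize}
\item[(G1)] If $P(x+G\in A)\ge\Phi(a)$, then $P(x'+G\in A)\ge\Phi(a-|x-x'|)$.
\item[(G2)] If $f$ is $k$-Lipschitz and $\Ex f(G)=0$, then $\Ex e^{f(G)}\le e^{k^2/2}$ and $P(f(G)>ku)\le e^{-u^2/2}$ for $u\ge0$.
\item[(G3)] If $P(G\in A)\ge1/2$, then $P(\dist(G,A)>u)\le\Phi(-u)$ for $u\ge0$.
\end{itemize}

Let $K\subset\R^n$ be the unit ball of a norm $\|\cdot\|_K$. Its inradius is $r=\max\{u:u\B\subset K\}$, its first Dirichlet eigenvalue is $\Lambda$, and its \emph{Cheeger constant} is
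\[
h=\inf\{\Per(A)/|A| : A\subset K,\ |A|>0\}.
\]
The infimum is attained by a convex body $C\subset K$~\cite{ac}. Cheeger's inequality states that $h\le2\sqrt\Lambda$.

\begin{lemma}\label{lem:geo}
\begin{itemize}
\item[(a)] We have $hr\ge1$. If $A$ lies in a translate of $K$, then $|A^t|\ge(1+t/r)^{hr}|A|$ for $t>0$.
\item[(b)] For $u>0$, $P(\|G\|_K>4h/u)\le(4+u^2)/(hr)$.
\item[(c)] Along a sequence of norms, $hr\to\infty$ if and only if $\Lambda r^2\to\infty$, and in that case $h\sim2\sqrt\Lambda$.
\end{itemize}
\end{lemma}

The scale-free quantity $hr$ measures how high-dimensional the norm is. It equals $n$ for a Euclidean ball and is asymptotic to $\pi\sqrt n$ for a cube.

\section{Main Results}

\subsection{Agreement in the Multi-Agent Setting}

There are $M\ge2$ players and $n$ joint arms, one in each bin, with unknown means $\theta\in\R^n$. Each arm is pulled $E$ times. Rewards are Gaussian with unit variance and independent across players and rounds. Player $i$ therefore holds the sufficient statistic
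\[
X^i=\theta+\sigma G^i,\qquad \sigma=E^{-1/2},
\]
with $G^1,\dots,G^M$ independent. Our proofs apply to every real $\sigma>0$.

A \emph{rule} consists of a random seed $U$, independent of the data, and measurable maps $Q_1,\dots,Q_M$. Player $i$ outputs $Q_i(X^i,U)$. Private randomness can be included in $U$. The rule \emph{succeeds} if all outputs are equal and their common value is acceptable for $\theta$. Let $P^\star$ be the supremum over rules of the infimum over $\theta\in\R^n$ of the success probability.

\textbf{Problem 1: agreeing on an arm.} The output is an index $y\in[n]$, acceptable if $\theta_y\ge\max_j\theta_j-\eps$. Here we set $h=\eps^{-1}\ln n$.

\textbf{Problem 2: agreeing on the table.} The output is $y\in\R^n$, acceptable if $y-\theta\in K$. Here $h$ is the Cheeger constant of $K$.

\textbf{Problem 3: packing separated sets.} Consider Borel subsets of a cube, each contained in a translate of $K$, at mutual Euclidean distances at least $\delta$. Let $\Delta(K,\delta)$ be the upper limit, as the cube grows, of the supremum of the fraction of its volume that they cover.

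In Problems~1 and~2 we put $s=\sigma h$ and $\ell=\sqrt{2\ln M}$. Asymptotic statements refer to sequences of instances along which every parameter may vary.

\textbf{Assumption (many players).} $M\to\infty$, $\liminf s\ell>0$, and $s=O(\ell)$.

This turns out to be the range in which $P^\star$ lies between an inverse polynomial in $M$ and a constant below one. In it, $\Psi$ is of order $s\ell$. We call a quantity \emph{negligible} if its logarithm divided by $s\ell$ tends to $-\infty$. A negligible quantity tends to zero, and remains negligible after multiplication by $e^{O(s\ell)}$ or $e^{O(s^2)}$.

\subsection{The Main Algorithm}

Algorithm~\ref{alg} replaces the scalar dither by a shared random priority for every candidate answer. It takes a measure $\nu$ on answers and a score $S(y,x)$ with $0<\int e^{S(y,x)}\nu(dy)<\infty$. This condition makes the minimizer exist and be unique almost surely.

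\begin{algorithm}[t]
\caption{Poisson dithering}\label{alg}
\KwIn{Exploration budget $E$, measure $\nu$, score $S$.}
\textbf{Pre-learning:} the players draw one Poisson process $\{(y_k,T_k)\}$ with intensity $\nu(dy)\,dT$, $T>0$.\\
\textbf{Exploration:} each joint arm is pulled $E$ times, and player $i$ forms $X^i$.\\
\textbf{Decision:} player $i$ outputs the $y_k$ that minimizes $T_ke^{-S(y_k,X^i)}$.
\end{algorithm}

For a given $\theta$, split the score into its mean and its fluctuation:
\[
S(y,\theta+\sigma G)=\bar S(y)+g_y(G),\qquad \Ex g_y(G)=0.
\]
Let $\bar p$ be the probability measure proportional to $e^{\bar S}\nu$. The algorithm attains~\eqref{eq:law} whenever the fluctuations of two typical answers behave like independent Gaussians.

\begin{lemma}\label{lem:alg}
Under the Assumption, put $\lambda=\min\{1,\ell/s\}$ and $q=\max\{1,\ell/(\sqrt2s)\}$. Suppose that
\begin{itemize}
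\item[(i)] every $g_y$ is $s'$-Lipschitz, where $s'\sim s$;
\item[(ii)] the acceptable answers have $\bar p$-measure tending to $1$;
\item[(iii)] uniformly over pairs $(y,y')$ outside a set of negligible $\bar p\otimes\bar p$-measure,
\[
\ln\Ex\, e^{q(g_{y'}-\lambda g_y)(G)}\le \tfrac12q^2(1+\lambda^2)s^2+o(\ell^2).
\]
\end{itemize}
Then Algorithm~\ref{alg} succeeds with probability at least $e^{-(1+o(1))\Psi(s,\ell)}$.
\end{lemma}

The converses start from the fact that many players agree only where one answer is nearly certain. Given $a>0$ and a deterministic map $Q$, put $v_y(\theta)=P(Q(\theta+\sigma G)=y)$. The \emph{core} of the answer $y$ is
\[
B_y=\{\theta: y\text{ is acceptable for }\theta\text{ and }v_y(\theta)\ge\Phi(a)\}.
\]
Cores define channel codes. Let $N(t,a)$ be the largest number of disjoint Borel sets $A_j$, in any dimension, for which there are points $x_j$ with $|x_j|\le t$ and $P(x_j+G\in A_j)\ge\Phi(a)$.

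\begin{lemma}\label{lem:core}
Distinct cores are at distance at least $2\sigma a$, and a closed ball of radius $\sigma t$ meets at most $N(t,a)$ cores. For every prior $\pi$ on $\theta$,
\[
P^\star\le\Phi(a)^{M-1}+\bigl(1-\Phi(a)^{M-1}\bigr)\sup_Q\pi\Bigl(\bigcup_yB_y\Bigr).
\]
\end{lemma}

\begin{lemma}\label{lem:code}
Under the Assumption, if $s\ell\to\infty$ and $a\sim\ell$, there is $t=O(\ell)$ with
$st-\ln N(t,a)\ge(1-o(1))\Psi(s,\ell)$.
\end{lemma}

Lemma~\ref{lem:code} explains the three phases. The classical reliability function of the infinite-bandwidth Gaussian channel~\cite[Ch.~8]{gallager} says that, to leading order, $\ln N(t,\ell)$ is
\[
R(t)=\begin{cases}0,&t\le\sqrt2\,\ell,\\ t^2/4-\ell^2/2,&\sqrt2\,\ell\le t\le2\ell,\\ (t-\ell)^2/2,&t\ge2\ell,\end{cases}
\]
and $\Psi(s,\ell)=\max_t\{st-R(t)\}$. The Appendix includes a proof of the direction we need.

\section{Problem 1: Agreeing on an Arm}

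Take $\nu$ to be counting measure and $S(y,x)=kx_y$, with $k=(\ln n+\sqrt{\ln n})/\eps$. Algorithm~\ref{alg} then adds a shared Gumbel variable of scale $1/k$ to each empirical mean and picks the largest sum. No rule has a better exponent.

\begin{theorem}\label{thm:arm}
In Problem~1, under the Assumption and if $s\ell=o(\ln n)$, we have $P^\star=e^{-(1+o(1))\Psi(s,\ell)}$.
\end{theorem}

The converse uses independent exponential means. Lowering the mean of the chosen arm moves its core to a region of larger prior mass. Different arms move in orthogonal directions, so cores at distance $\delta$ can each move almost $\delta/\sqrt2$ without meeting. This is the source of the factor $\sqrt2$.

\section{Problem 2: Agreeing on the Table}

The first result needs no asymptotics and no hypothesis on the norm.

\begin{theorem}\label{thm:all}
There is an absolute constant $c_0>0$ such that in Problem~2, for every $n$, $K$, $\sigma$, and $M\ge2$,
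\[
c_0\min\{1,s\ell\}\le1-P^\star\le3s\ell .
\]
\end{theorem}

For one number, $K=[-\eps,\eps]$ and $h=1/\eps$. The rate $\sqrt{\ln M/E}$ of scalar dithering is thus optimal among all randomized rules. For a general norm, the theorem says that a small failure probability $\rho$ costs on the order of $h^2\rho^{-2}\ln M$ samples, with no further logarithms.

In high dimension the constants can be removed. The optimal score is a smoothed multiple of $-\dist(y-x,C)$, with $C$ slightly shrunk.

\begin{theorem}\label{thm:exact}
In Problem~2, under the Assumption and if $s\ell=o(hr)$, we have $P^\star=e^{-(1+o(1))\Psi(s,\ell)}$.
\end{theorem}

The norm enters the law only through $h$. At constant success probability, the sole condition on it is $hr\to\infty$.

\section{Problem 3: Packing Separated Sets}

When $s\ell$ is bounded, Lemma~\ref{lem:core} reduces the converse of Theorem~\ref{thm:exact} to a bound on $\Delta(K,\delta)$ with $h\delta$ of constant order. For a Euclidean ball, ball carving gives density about $e^{-h\delta}$, and disjointness of the $\delta/2$-neighborhoods gives an upper bound of about $e^{-h\delta/2}$. Counting overlaps of larger neighborhoods improves the exponent, but loses a constant factor that matters in this range. The next theorem closes the gap.

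\begin{theorem}\label{thm:pack}
If $hr\to\infty$ and $h\delta\to c\in(0,\infty)$, then $\Delta(K,\delta)\to e^{-c/\sqrt2}$.
\end{theorem}

High dimension is needed, since on the line $\Delta=1/(1+h\delta/2)$. Unlike in Problem~1, the sets come with no orthogonal directions, so the proof has to find them. We view the configuration through a Gaussian window. An entropy argument selects a width at which a typical set is almost as far from the center of the window as its mass permits. We then move every such set toward the center, which increases its mass. Two sets can collide only if their directions are negatively correlated, and at the selected width these collisions have exponentially small total probability.

\section{Examples}

Let $E^\star$ be the least number of samples per arm for which $P^\star\ge1-\rho$.

\begin{corollary}\label{cor:budget}
Fix $\rho\in(0,1)$, let $0<\eps\le1$, and let $M,n\to\infty$ at any relative speed. Then
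\[
E^\star\sim\frac{4\ln M}{\eps^2\ln^2(1-\rho)}\times
\begin{cases}
\ln^2n&\text{for an $\eps$-optimal arm},\\
n&\text{for the table, with root-mean-square error at most $\eps$},\\
\pi^2n&\text{for the table, with maximum error at most $\eps$}.
\end{cases}
\]
\end{corollary}

Dithering each entry separately requires on the order of $\eps^{-2}n^2\ln M$ samples. For the grids of~\cite{source}, which have $n=m^{Md}$ bins with $m\ge2$, the dimension conditions of Theorems~\ref{thm:arm} and~\ref{thm:exact} follow from the Assumption in all three examples. All three phases of~\eqref{eq:law} therefore occur on those grids.

\section{Conclusion}

After uniform exploration, the price of agreement is set by one constant of the task, and with many players it follows a law dual to Gaussian channel coding. These results concern the agreement step. They are not regret lower bounds for algorithms that sample adaptively or signal through rewards, and we make no claim about running time in Problem~2. We leave open the exact law for a fixed number of players and the extension to other reward distributions.

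\appendix

In asymptotic proofs we pass freely to subsequences, so that $s\ell$ and $s/\ell$ have limits, the first possibly infinite.

\subsection{Proof of Lemma~\ref{lem:geo}}

We first record three estimates that are also used later. For a compact convex set $D$, put
\[
W(D)=\frac1{|C|}\int_{\partial C}\max_{w\in D}\ip{\mathbf n}{w},
\]
where $\mathbf n$ is the outer normal. The function $u\mapsto\ln|C+uD|$ is concave by the Brunn--Minkowski inequality and has derivative $W(D)$ at $0$~\cite{schneider}. Hence
\begin{equation}\label{eq:bm}
|C+D|\le e^{W(D)}|C|.
\end{equation}

For $\eta\in[0,1)$ let $C_\eta=(1-\eta)C$, $h_\eta=h/(1-\eta)$, and $d_\eta=\dist(\cdot,C_\eta)$. By convexity $C_\eta+\eta r\B\subset K$. By~\eqref{eq:bm} and scaling, $|C_\eta+w\B|\le e^{h_\eta w}|C_\eta|$. So for $k>h_\eta$ and $u\ge0$,
\begin{equation}\label{eq:tail}
\int_{d_\eta\ge u}e^{-kd_\eta}\le\int_u^\infty ke^{-kw}|C_\eta+w\B|\,dw\le|C_\eta|\,\frac{k}{k-h_\eta}\,e^{-(k-h_\eta)u}.
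\end{equation}

Finally, let $V$ be $k$-Lipschitz and grow linearly at infinity, and let $Z$ have density $p\propto e^{-V}$. With $V_t=V*\gamma_t$, integration by parts gives
$\frac{d}{dt}\int pV_t=\frac12\int p\,\ip{\nabla V}{\nabla V_t}\le k^2/2$. Thus
\begin{equation}\label{eq:heat}
\Ex V(Z+\sqrt t\,G)-\Ex V(Z)\le k^2t/2 .
\end{equation}

\begin{IEEEproof}
(a) By symmetry, $K$ lies in a slab $|\ip{e}{x}|\le r$ with $|e|=1$. The divergence theorem for the field $\ip{e}{x}e$ gives $|A|\le r\Per(A)$ for $A\subset K$, so $hr\ge1$. Next, $A^u$ lies in a translate of $(1+u/r)K$. By the coarea formula, for almost every $u$,
\[
\frac{d}{du}|A^u|\ge\Per(A^u)\ge\frac{h}{1+u/r}|A^u| .
\]
Integrating the derivative of the increasing function $\ln|A^u|$ proves the claim.

(b) Take $V=2hd_0$. By~\eqref{eq:tail}, $P(d_0(Z)\ge w)\le2e^{-hw}$, so $\Ex V(Z)\le4$. By~\eqref{eq:heat}, $\Ex V(Z+uG/h)\le4+2u^2$. Outside $2K$ we have $V\ge2hr$. By Markov's inequality, both $Z$ and $Z+uG/h$ lie in $2K$ except with probability $(4+u^2)/(hr)$. In that case $\|uG/h\|_K\le4$.

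(c) Fix $\eta\in(0,1)$ and $k=(1+\eta)h_\eta$. The function $\psi=e^{-kd_\eta/2}(1-d_\eta/(\eta r))_+$ is supported in $K$, and $\|\psi\|_2^2\ge|C_\eta|$. Also
$\|\nabla\psi\|_2\le\frac k2\|\psi\|_2+(\eta r)^{-1}\|e^{-kd_\eta/2}\|_2$.
Using~\eqref{eq:tail} with $u=0$ in the Rayleigh quotient gives
\[
h\le2\sqrt\Lambda\le\frac{1+\eta}{1-\eta}\,h+\frac{3}{\eta^{3/2}r},
\]
which implies both assertions.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:alg}}
\begin{IEEEproof}
Fix the data. A Poisson point $(y,T)$ wins for all players when no other point $(y',T')$ has $T'<T\max_ie^{S(y',X^i)-S(y,X^i)}$. By the Mecke formula, the probability that some point with acceptable $y$ wins for all players is
\[
\int_{y\text{ acceptable}}\int_0^\infty\exp\Bigl(-T\int\max_ie^{S(y',X^i)-S(y,X^i)}\nu(dy')\Bigr)dT\,\nu(dy).
\]
Let $Y,Y'\sim\bar p$ be independent of each other and of the data. Integrating out $T$ shows that the success probability is at least
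\[
\Ex\bigl[\mathbf 1\{Y\text{ acceptable}\}/F\bigr],\qquad F=\Ex_{Y'}\max_i e^{(g_{Y'}-g_Y)(G^i)} .
\]

Let $\mathcal G$ be the event that $Y$ is acceptable and $g_Y(G^i)\ge-s'(\ell+1)$ for all $i$. By (ii) and (G2), $P(\mathcal G^c)\le o(1)+Me^{-(\ell+1)^2/2}=o(1)$. By Cauchy--Schwarz, the success probability is at least $P(\mathcal G)^2/\Ex[\mathbf 1_{\mathcal G}F]$.

On $\mathcal G$ we have
\[
F\le e^{(1-\lambda)s'(\ell+1)}\,\Ex_{Y'}\Bigl(\sum_ie^{q(g_{Y'}-\lambda g_Y)(G^i)}\Bigr)^{1/q}.
\]
Since $q\ge1$, Jensen's inequality conditional on $(Y,Y')$ yields
\[
\Ex[\mathbf 1_{\mathcal G}F]\le e^{(1-\lambda)s'(\ell+1)}\,\Ex_{Y,Y'}\Bigl(M\,\Ex_Ge^{q(g_{Y'}-\lambda g_Y)(G)}\Bigr)^{1/q}.
\]
Note that $qs$ is of order $\ell$. For every pair, (G2) bounds the last power by $\exp(\ell^2/(2q)+2qs'^2)=e^{O(s\ell)}$. The exceptional pairs in (iii) therefore make a negligible contribution. Applying (iii) to the others gives
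\[
\ln\Ex[\mathbf 1_{\mathcal G}F]\le(1-\lambda)s\ell+\frac{\ell^2}{2q}+\frac{q(1+\lambda^2)s^2}{2}+o(s\ell).
\]
In each of the three ranges of~\eqref{eq:law}, the right side equals $\Psi+o(s\ell)$. Since $\Psi$ is bounded away from zero, $P(\mathcal G)^2=e^{-o(\Psi)}$, and the lemma follows.
\end{IEEEproof}

\subsection{Proof of Lemmas~\ref{lem:core} and~\ref{lem:code}}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:core}]
If $\theta\in B_y$ and $\theta'\in B_{y'}$ with $y\ne y'$, then $v_y(\theta')\le\Phi(-a)$. So (G1) gives $|\theta-\theta'|\ge2\sigma a$. If several cores contain points $z+\sigma x_y$ with $|x_y|\le t$, the sets $A_y=(Q^{-1}(y)-z)/\sigma$ satisfy the definition of $N(t,a)$.

For the last claim, fix the seed, and let $v_{i,y}$ correspond to the map of player $i$. Only countably many $y$ have a preimage of positive volume. The outputs are independent, so the success probability at $\theta$ is
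\[
\sum_{y\text{ acceptable}}\prod_iv_{i,y}(\theta)\le\frac1M\sum_i\sum_{y\text{ acceptable}}v_{i,y}(\theta)^M,
\]
by the inequality of arithmetic and geometric means. The inner sum is at most $1$ everywhere, and at most $\Phi(a)^{M-1}$ outside the cores of player $i$. Average over $\pi$ and the seed.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:code}]
Consider a code of size $N$. By (G1), its points are $2a$-separated, so $2a^2N(N-1)\le\sum_{i<j}|x_i-x_j|^2\le N^2t^2$. Also $P(G\in A_j)\ge\Phi(a-t)$. Hence, for $\eta\in(0,1)$,
\begin{equation}\label{eq:two}
N\bigl(\sqrt{2(1-\eta)}\,a,\,a\bigr)\le1/\eta,\qquad N(t,a)\le1/\Phi(a-t).
\end{equation}
Let $s/\ell\to\beta$. If $\beta\le1/\sqrt2$, use the first bound with $\eta\to0$ slowly. If $\beta\ge1$, use the second with $t=a+s$, which gives $st-\ln N\ge sa+(1/2-o(1))s^2$.

If $1/\sqrt2<\beta<1$, define positive numbers by
\[
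a_1^2=(2\beta^2-1)\ell^2,\quad a_2^2=\ell^2-a_1^2,\quad t_1=2a_1,\quad t_2^2=2(1-\eta)a_2^2,\quad t^2=t_1^2+t_2^2 .
\]
Then $t\ge2\beta\ell\sqrt{1-\eta}$. With $G_1,G_2$ independent standard Gaussians and $Y_{k,j}=(t_k/t)x_j+G_k$, the vector $(t_1Y_{1,j}+t_2Y_{2,j})/t$ has the law of $x_j+G$. Put
\[
A_j'=\bigl\{y:P\bigl((t_1y+t_2Y_{2,j})/t\in A_j\bigr)\ge\Phi(a_2)\bigr\}.
\]
For fixed $y$, the indices with $y\in A_j'$ form a code with parameters $(t_2,a_2)$. By~\eqref{eq:two} there are at most $1/\eta$ of them. Markov's inequality gives
\[
P(Y_{1,j}\notin A_j')\le\Phi(-a)/\Phi(-a_2)=\Phi(-(1+o(1))a_1).
\]
By (G1), $P(G_1\in A_j')\ge\Phi((1+o(1))a_1-t_1)=e^{-(1+o(1))a_1^2/2}$. Summing over $j$ gives $\ln N\le(\beta^2-1/2+o(1))\ell^2$. Letting $\eta\to0$ slowly, we obtain $st-\ln N\ge(\beta^2+1/2-o(1))\ell^2$.
\end{IEEEproof}

In the proofs of Theorems~\ref{thm:arm}, \ref{thm:exact}, and~\ref{thm:pack} we define $a$ by
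\begin{equation}\label{eq:a}
\Phi(-a)=(\ln M)^2/M.
\end{equation}
Then $a\sim\ell$. Since $s\ell=O(\ln M)$, the term $\Phi(a)^{M-1}\le e^{-(\ln M)^2/2}$ is negligible.

\subsection{Proof of Theorem~\ref{thm:arm}}
\begin{IEEEproof}
For the lower bound, apply Lemma~\ref{lem:alg} along an arbitrary sequence of $\theta$. Here $g_y(G)=s'G_y$ with $s'=\sigma k\sim s$. The unacceptable arms have $\bar p$-measure at most $ne^{-k\eps}\to0$. For every pair, $g_{y'}-\lambda g_y$ is a centered Gaussian with variance at most $(1+\lambda^2)s'^2$. So (i)--(iii) hold.

For the upper bound, fix $\eta\in(0,1)$. Let $\pi$ make the $\theta_j$ independent exponentials of rate $(1-\eta)h$. Given $t=O(\ell)$, let $\mathcal H=\{\theta\ge0:\max_j\theta_j\ge\eps+\sigma t\}$. Then $\pi(\mathcal H^c)\le\exp(-n^\eta e^{-st})$, which is negligible because $s\ell=o(\ln n)$.

On $B_y\cap\mathcal H$ we have $\theta_y\ge\sigma t$. Translating this set by $-\sigma te_y$ keeps it in the positive orthant and multiplies its mass by $e^{(1-\eta)st}$. If no point lies in more than $N$ of the translated sets, then
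\[
\pi\Bigl(\bigcup_yB_y\Bigr)\le\pi(\mathcal H^c)+Ne^{-(1-\eta)st}.
\]
If $s\ell\to\infty$, take $t$ from Lemma~\ref{lem:code} and $N=N(t,a)$. If $s\ell$ is bounded, take $t=\sqrt{2(1-\eta)}\,a$. Then $|\sigma te_y-\sigma te_{y'}|<2\sigma a$, so $N=1$, and eventually $\Psi=\sqrt2s\ell$. In both cases, apply Lemma~\ref{lem:core} and let $\eta\to0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:all}}
\begin{IEEEproof}
Choose $a$ with $\Phi(a)^{M-1}=3/4$. The ratio $a/\ell$ is positive for each $M\ge2$ and tends to $1$, so it is bounded below. The $\sigma a$-neighborhoods of the cores are disjoint, and $B_y\subset y-K$. By Lemma~\ref{lem:geo}(a) and Bernoulli's inequality, the fraction of a large cube covered by the cores is asymptotically at most $(1+\sigma a/r)^{-hr}\le1/(1+sa)$. Lemma~\ref{lem:core} with the uniform prior on the cube gives $1-P^\star\ge sa/(4+4sa)$.

For the other direction, use Algorithm~\ref{alg} with Lebesgue measure and $e^{S(y,x)}=\mathbf 1_C(y-x)$. Put $\xi_0=0$, $\xi_i=\sigma G^i$, and $D=\operatorname{conv}\{\xi_0,\dots,\xi_M\}$. The rule succeeds if the earliest Poisson point in $\bigcup_{i=0}^M(\theta+\xi_i+C)$ lies in all of these sets. Given the data, this has probability $|\bigcap_i(\xi_i+C)|/|\bigcup_i(\xi_i+C)|$. By~\eqref{eq:bm}, the denominator is at most $e^{W(D)}|C|$.

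The numerator is at least $(1-W(-D))|C|$, an inequality for erosions valid for any convex body. To prove it we may assume by approximation that $C$ is a polytope. For each facet $F$, choose $w_F\in-D$ maximizing $\ip{\mathbf n_F}{\cdot}$. Suppose $z\in C$ and $z-D\not\subset C$, and let $u<1$ be maximal with $z-uD\subset C$. Then $z+uw_F\in F$ for some $F$. So $z$ lies in one of the prisms $F-[0,1]w_F$, whose volumes sum to $W(-D)|C|$.

The failure probability is therefore at most $\Ex[W(D)+W(-D)]$. For a unit vector $\mathbf n$ we have $\Ex\max_i\ip{\mathbf n}{\xi_i}\le\sigma\sqrt{2\ln(M+1)}$. This gives the bound $2s\sqrt{2\ln(M+1)}\le3s\ell$.
\end{IEEEproof}

\subsection{Proof of the Upper Bound in Theorem~\ref{thm:pack}}\label{app:pack}
\begin{IEEEproof}
Scale so that $\delta=1$. Then $h\to c$ and $r\to\infty$. Suppose $\Delta\to P_0>0$ along a subsequence. Fix $\eta\in(0,1/4)$ and then a small $\alpha>0$, and put
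\[
t_1=1/\alpha,\qquad t_2=t_1\exp\bigl(3/(\eta\alpha)^2\bigr).
\]
We will take the limit along the sequence first, then $\alpha\to0$, and then $\eta\to0$.

For each instance choose a large cube $\Omega$ and finitely many admissible sets $B_j$ with $B_j^\eta\subset\Omega$ and $\sum_j|B_j|\ge(P_0-o(1))|\Omega|$. Define
\[
f_j=\bigl(1-\dist(\cdot,B_j)/\eta\bigr)_+^2,\qquad v_j=f_j*\gamma_t,\qquad b_j=\nabla v_j/v_j .
\]
The supports of the $f_j$ are $(1-2\eta)$-separated, so $\sum_jv_j\le1$. Let $\mu$ be the measure $v_j(z)\,dz/|\Omega|$ on pairs $(j,z)$. Its total mass $P_1$ does not depend on $t$ and satisfies $P_0-o(1)\le P_1\le1$. Since $\sum_jf_j\le\mathbf 1_\Omega$, we can take $\Omega$ so large that $\mu\{z\notin\Omega\}\le\alpha$ for all $t\le t_2$.

\emph{Step 1: the mean slope is at least $c$.} Fix $\zeta>0$, and translate so that $B_j\subset K$. Then $f_j$ is supported in $(1+1/r)K$. Let $\chi\in[0,1]$ be a $1/(\zeta r)$-Lipschitz function equal to $1$ on $(1+\zeta)K$ and to $0$ outside $(1+2\zeta)K$. By Lemma~\ref{lem:geo}(b), $\|G\|_K\to0$ in probability. Hence $\int\chi v_j\ge(1-o(1))\int v_j$, uniformly in $j$ and $t\le t_2$. By the coarea formula,
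\[
\int|\nabla v_j|+\frac1{\zeta r}\int v_j\ge\int|\nabla(\chi v_j)|\ge\frac h{1+2\zeta}\int\chi v_j .
\]
Summing over $j$ and letting $\zeta\to0$ slowly gives
\begin{equation}\label{eq:slope}
\int|b|\,d\mu\ge(c-o(1))P_1\qquad\text{uniformly for }0<t\le t_2 .
\end{equation}

\emph{Step 2: choosing the width.} The probability measure
\begin{equation}\label{eq:window}
f_j(z+x)\,\gamma_t(dx)/v_j(z)
\end{equation}
has mean $tb_j(z)$. Jensen's inequality for $e^{\ip{b_j}{x}}$, together with $f_j\le1$, gives $e^{t|b_j|^2}\le e^{t|b_j|^2/2}/v_j$. So the deficit
\[
\mathcal D=t^{-1}\ln(1/v_j)-|b_j|^2/2
\]
is nonnegative at every $(j,z)$.

Put $H(t)=\int\ln(1/v)\,d\mu\ge0$ and $I(t)=\int|b|^2d\mu$. De Bruijn's identity states that $H'=I/2$, and Fisher information does not increase under convolution~\cite{stam}. The $f_j$ have disjoint supports in $\Omega$ and $|\nabla f_j|^2\le4f_j/\eta^2$. Therefore $I(t)\le4/\eta^2$ and $H(t)\le1+2t/\eta^2$. Now $\int\mathcal D\,d\mu=H/t-H'=-t\,(H/t)'$, so
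\[
\int_{t_1}^{t_2}\Bigl(\int\mathcal D\,d\mu\Bigr)\frac{dt}t\le\frac{H(t_1)}{t_1}\le\frac3{\eta^2}.
\]
Thus some $t\in[t_1,t_2]$ has $\int\mathcal D\,d\mu\le\alpha^2$. Fix this $t$.

Call $(j,z)$ \emph{tight} if $z\in\Omega$, $\mathcal D\le\alpha/2$, and $\eta\le|b_j(z)|\le\eta^{-3}$. Let $w_j(z)$ equal $|b_j(z)|$ at tight pairs and $0$ elsewhere. The first two conditions fail on $\mu$-measure at most $3\alpha$. By~\eqref{eq:slope} and Cauchy--Schwarz,
\begin{equation}\label{eq:w}
\int w\,d\mu\ge\int|b|\,d\mu-\eta-\eta^3I-\sqrt{3\alpha I}\ge(c-o(1))P_1-5\eta-4\sqrt\alpha/\eta .
\end{equation}

\emph{Step 3: moving the tight sets.} Put $\kappa=\eta^9/8$ and $\tau=(1-\eta)(1-2\eta)/\sqrt2$. Fix $z\in\Omega$ and take it as the origin. For a tight $j$, let $u_j=b_j/|b_j|$, and let $\Xi=\ip{u_j}{x}/t$ with $x$ drawn from~\eqref{eq:window}. Then $\Ex\,\Xi=|b_j|$. Tightness gives
\begin{equation}\label{eq:tight}
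v_j\ge e^{-t(|b_j|^2+\alpha)/2},
\end{equation}
so for $u\ge0$,
\[
P(\Xi>|b_j|+\sqrt\alpha+u)\le v_j^{-1}e^{-t(|b_j|+\sqrt\alpha+u)^2/2}\le e^{-tu^2/2}.
\]
Since $t\ge1/\alpha$, it follows that $\Ex(|b_j|-\Xi)_+=\Ex(\Xi-|b_j|)_+\le3\sqrt\alpha$. Hence $\Xi\ge(1-\kappa)|b_j|$ except with probability $3\sqrt\alpha/(\kappa\eta)$.

For tight $j$, truncate and translate $f_j$ by setting
\[
\tilde f_j(x-\tau u_j)=f_j(x)\,\mathbf 1\{\ip{u_j}{x}\ge(1-\kappa)t|b_j|\}.
\]
For the other indices put $u_j=0$ and $\tilde f_j=f_j$. Moving $x$ to $x-\tau u_j$, with $j$ tight, multiplies the Gaussian density by $e^{\tau\Xi-\tau^2/(2t)}$. So for every $j$,
\begin{equation}\label{eq:gain}
\int\tilde f_j\,d\gamma_t\ge e^{-\alpha}\Bigl(1-\frac{3\sqrt\alpha}{\kappa\eta}\Bigr)v_j\,e^{(1-\kappa)\tau w_j}.
\end{equation}

\emph{Step 4: collisions are rare.} Suppose $\tilde f_i(x)\tilde f_j(x)>0$ with $i\ne j$. Separation gives $\tau|u_i-u_j|\ge1-2\eta$, that is, $|u_i-u_j|\ge\sqrt2/(1-\eta)$. So both indices are tight and $\ip{u_i}{u_j}\le-2\eta$. With $\Sigma=|b_i|^2+|b_j|^2\le2\eta^{-6}$, we obtain
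\[
|b_i+b_j|^2\le\Sigma-4\eta^3 .
\]
Take $\alpha\le\kappa\eta$, so that $\tau\le\kappa t\eta$. The truncations then imply $\ip{b_i+b_j}{x}\ge(1-2\kappa)t\Sigma$. By the Chernoff bound and~\eqref{eq:tight},
\[
\gamma_t\{\tilde f_i\tilde f_j>0\}\le e^{-(1-2\kappa)t\Sigma+t(\Sigma-4\eta^3)/2}\le v_iv_j\,e^{t(\alpha+2\kappa\Sigma-2\eta^3)}\le v_iv_j\,e^{-\eta^3/\alpha},
\]
where we used $\alpha\le\eta^3/2$ and $2\kappa\Sigma\le\eta^3/2$. Pointwise, $\sum_j\tilde f_j\le1+\sum_{i<j}\mathbf 1\{\tilde f_i\tilde f_j>0\}$. Since $\sum_jv_j\le1$, this gives $\sum_j\int\tilde f_j\,d\gamma_t\le1+e^{-\eta^3/\alpha}$.

\emph{Step 5: averaging over windows.} Combine the last bound with~\eqref{eq:gain} and average over $z\in\Omega$. Outside $\Omega$ we have $w=0$, and the $\mu$-mass there is at most $\alpha$. With Jensen's inequality we get
\[
P_1\exp\Bigl(\frac{(1-\kappa)\tau}{P_1}\int w\,d\mu\Bigr)\le\int e^{(1-\kappa)\tau w}d\mu\le1+\epsilon_\eta(\alpha),
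\]
where $\epsilon_\eta(\alpha)$ depends only on $\eta$ and $\alpha$ and tends to $0$ with $\alpha$. Insert~\eqref{eq:w} and take the three limits in order. The result is $P_0e^{c/\sqrt2}\le1$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{IEEEproof}
\emph{Upper bound.} Apply Lemma~\ref{lem:core} with $a$ from~\eqref{eq:a} and the uniform prior on a growing cube $\Omega$. If $s\ell$ has a finite limit, then $hr\to\infty$ and
\begin{equation}\label{eq:reduce}
P^\star\le\Delta(K,2\sigma a)+o(1).
\end{equation}
The bound just proved makes this at most $e^{-\sqrt2s\ell}+o(1)$, as required.

If $s\ell\to\infty$, take $t$ from Lemma~\ref{lem:code}. Lemmas~\ref{lem:geo}(a) and~\ref{lem:core} give
\[
(1+\sigma t/r)^{hr}\sum_y|B_y\cap\Omega|\le\sum_y|(B_y\cap\Omega)^{\sigma t}|\le N(t,a)\,|\Omega^{\sigma t}| .
\]
Since $\sigma t/r=O(s\ell/(hr))\to0$, the first factor is $e^{st-o(s\ell)}$. Letting the cube grow gives $P^\star\le e^{-(1-o(1))\Psi}$.

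\emph{Lower bound: the score.} Put
\[
\eta=(\sigma\ell/r)^{1/3}\to0,\qquad R=\eta^2r=\sigma\ell/\eta,\qquad k=(1+\eta)h_\eta,\qquad s'=\sigma k\sim s,
\]
so that $hR=s\ell/\eta$. Let $V$ be the Moreau envelope
\[
V(z)=\min_w\Bigl\{kd_\eta(w)+\frac{k}{2R}|z-w|^2\Bigr\}.
\]
It is convex and $k$-Lipschitz, its gradient is $(k/R)$-Lipschitz, and $kd_\eta-kR/2\le V\le kd_\eta$. Run Algorithm~\ref{alg} with Lebesgue measure and $S(y,x)=-V(y-x)$. By translation invariance we may take $\theta=0$. With $\bar V=V*\gamma_{\sigma^2}$, we have $\bar p\propto e^{-\bar V}$ and $g_y(G)=\bar V(y)-V(y-\sigma G)$. Condition (i) of Lemma~\ref{lem:alg} is immediate.

\emph{Condition (ii).} Let $p\propto e^{-V}$. Jensen's inequality and~\eqref{eq:heat} give $\int e^{-\bar V}\ge e^{-s'^2/2}\int e^{-V}$. Also $\bar V\ge V$ by convexity. Hence, for all $y$ and $G$,
\begin{equation}\label{eq:compare}
\bar p(y)\le e^{s'^2/2}p(y),\qquad \bar p(y)\,e^{g_y(G)}\le e^{s'^2/2}p(y-\sigma G).
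\end{equation}
Outside $K$ we have $d_\eta\ge\eta r$. Since $\int e^{-V}\ge|C_\eta|$, \eqref{eq:tail} gives
\[
p(K^c)\le\frac{1+\eta}{\eta}\,e^{kR/2-h_\eta R}=\frac{1+\eta}{\eta}\,e^{-s\ell/(2\eta)} .
\]
This is negligible, and by~\eqref{eq:compare} so is $\bar p(K^c)$.

\emph{Condition (iii).} Smoothness of $V$ gives $p(z-w)\ge p(z)\exp(\ip{\nabla V(z)}{w}-k|w|^2/(2R))$. Integrating over $z$,
\[
\int e^{\ip{\nabla V}{w}}p\le e^{k|w|^2/(2R)} .
\]
Put $\kappa=\eta^{1/4}$. For every $w$ with $|w|\le k$, the Chernoff bound gives
\[
p\{z:\ip{\nabla V(z)}{w}<-\kappa k^2\}\le e^{-\kappa^2kR/2}\le e^{-s\ell/(2\sqrt\eta)} .
\]
Let $Y,Y'\sim\bar p$ and $G$ be independent. Let $\mathcal N$ be the event $\ip{\nabla g_Y(G)}{\nabla g_{Y'}(G)}<-\kappa s'^2$, and recall that $\nabla g_y(G)=\sigma\nabla V(y-\sigma G)$. Conditioning on $(Y,G)$ and using the second inequality in~\eqref{eq:compare}, we get
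$\Ex[\mathbf 1_{\mathcal N}e^{g_{Y'}(G)}]\le e^{s'^2/2-s\ell/(2\sqrt\eta)}$.
By Cauchy--Schwarz and (G2),
\[
P(\mathcal N)^2\le\Ex\bigl[\mathbf 1_{\mathcal N}e^{g_{Y'}(G)}\bigr]\,\Ex e^{-g_{Y'}(G)}\le e^{s'^2-s\ell/(2\sqrt\eta)},
\]
which is negligible. So all pairs $(y,y')$ outside a set of negligible measure have $P(\mathcal N\mid y,y')\le1/4$.

Fix such a pair and put $f=g_{y'}-\lambda g_y$. By (G2), $P(f(G)>4s')\le e^{-2}<1/4$. The closed set
\[
A=\bigl\{f\le4s',\ |\nabla f|\le s'\sqrt{1+\lambda^2+2\kappa}\bigr\}
\]
thus has Gaussian measure at least $1/2$. The gradient of $f$ is Lipschitz with constant $2\sigma^2k/R=2s'\eta/\ell$. At a point at distance $u$ from $A$, Taylor's formula gives
\[
qf\le4qs'+qs'\sqrt{1+\lambda^2+2\kappa}\;u+(qs'\eta/\ell)\,u^2 .
\]
By (G3), $\dist(G,A)$ is stochastically dominated by the positive part of a standard normal variable. Since $qs'=O(\ell)$, the coefficient of $u^2$ tends to zero. Integrating against the normal density gives
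$\ln\Ex e^{qf(G)}\le\frac12q^2(1+\lambda^2)s^2+o(\ell^2)$.
This is (iii), and Lemma~\ref{lem:alg} completes the proof.
\end{IEEEproof}

\subsection{Proof of the Lower Bound in Theorem~\ref{thm:pack} and of Corollary~\ref{cor:budget}}
\begin{IEEEproof}
For Theorem~\ref{thm:pack}, choose any $M\to\infty$ and put $\sigma=\delta/(2a)$. Then $s\ell\to c/2$. The lower bound in Theorem~\ref{thm:exact} gives $P^\star\ge e^{-c/\sqrt2}-o(1)$, and~\eqref{eq:reduce} transfers this bound to $\Delta(K,\delta)$.

For the corollary, the three values of $h$ are $\eps^{-1}\ln n$, $\eps^{-1}\sqrt n$, and $(1+o(1))\pi\eps^{-1}\sqrt n$. The second is the Cheeger constant of a ball of radius $\eps\sqrt n$. The third follows from Lemma~\ref{lem:geo}(c), since $[-\eps,\eps]^n$ has $\Lambda=n\pi^2/(4\eps^2)$. Suppose $E\sim4h^2\ln M/x^2$ for a fixed $x>0$. Then $\sqrt2s\ell\to x$, and Theorems~\ref{thm:arm} and~\ref{thm:exact} give $P^\star\to e^{-x}$. Players can add noise to their data, so $P^\star$ is nondecreasing in $E$. Letting $x$ approach $-\ln(1-\rho)$ from either side proves the claim.
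\end{IEEEproof}

\end{document}
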